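# Toland's Duality Principle in Every Finite Morse Index

Claude

*Autonomous unpublished manuscript*

## Contents

1.1. Introduction
1.2. Preliminaries
2.1. Duality Theory in Index $k$
2.2. Proof of the Separation Theorem
2.3. On Minimising Sequences
3.1. A Special Case: Bounds on the Hessian
3.2. The Classical Legendre Transform
4.1. The Twisted Saddle
4.2. A Duality Gap

## Abstract

Toland's principle states that $\inf(G-F)=\inf(F^*-G^*)$ when $F$ is a supremum of continuous affine functions and $G$ is arbitrary. We show that this is the case $k=0$ of a principle valid for every finite $k$, in any separating dual pair. The dual space is unchanged, and the supremum defining the polar becomes a minimax over $k$-dimensional surfaces.

The hypothesis is that $F$ has index at most $k$ and $G$ has index at least $k$. These are homological conditions, which include superlinear decrease along a fixed $k$-dimensional subspace and, for $F$, lower semi-continuity. For smooth functionals with suitable behaviour at infinity they follow from bounds on the Morse index of the Hessian.

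We also treat $C^2$ functionals on a Hilbert space whose Hessians are bounded, uniformly invertible and of finite index. For these, Toland's formula holds with the classical Legendre transforms exactly when the two indices agree or both sides are $-\infty$.

## 1.1. Introduction

Let $V$ and $V^*$ be vector spaces in separating duality. The central result of TOLAND [16, Theorem 2.2], found also by SINGER [12], is the identity

$$\inf_{u\in V}\{G(u)-F(u)\}=\inf_{p\in V^*}\{F^*(p)-G^*(p)\}.\tag{1.1}$$

Here $G$ is arbitrary and $F$ belongs to the class $\Gamma(V)$ of suprema of continuous affine functions. The Fenchel polar does not distinguish $F$ from $F^{**}$, so convexity appears to be indispensable. For an indefinite quadratic form, for instance, the polar is identically $+\infty$.

A saddle-shaped function may nevertheless have a good Legendre transform, and EKELAND [6] based a duality theory on that transform. It matches critical points and critical values, but in general it does not match infima. For $F(u)=-u^2/2$ and $G(u)=u^2/2$, the left side of (1.1) is $0$, while the right side, formed with Legendre transforms, is $-\infty$. We shall see that the obstruction is the difference between the Morse indices, and that convexity is the case of index zero.

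In section 2 we fix a $k$-dimensional subspace $X$ of $V$ and put

$$F^\sharp(p)=\sup_\Sigma\ \inf_{u\in\Sigma}\{\langle u,p\rangle-F(u)\},$$

where $\Sigma$ runs over the $k$-dimensional surfaces which coincide far out with a translate of $X$. The main result, Theorem 2.2, is that

$$\inf_{V}(G-F)=\inf_{V^*}(F^\sharp-G^\sharp)\tag{1.2}$$

whenever $F$ is a supremum of functionals of index at most $k$ and $G$ is an infimum of functionals of index at least $k$. The two notions are defined homologically. Both include superlinear decrease along $X$, and the first includes lower semi-continuity. For $k=0$ we recover Toland's theorem in full, including its freedom in the choice of $G$.

Section 3.1 derives the homological hypotheses from bounds on the Hessians, together with a condition on $G$ at infinity. Section 3.2 dispenses with $X$ for functionals on a Hilbert space with bounded, uniformly invertible Hessians of finite index, and decides exactly when (1.1) holds for their Legendre transforms. Section 4 contains examples.

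The closest earlier work is as follows. AUCHMUTY [1] developed the duality of critical points, and ZHANG [18] has recently compared the homotopy types of the sublevel sets of the two sides of (1.1). Both work with Fenchel polars of convex functions. Abstract conjugacy (see [13]) admits non-convex $F$ by replacing $V^*$ with a family of nonlinear functions. If $G$ is concave along $X$ and $F$ is convex along one fixed complement of $X$, then (1.2) belongs in substance to ROCKAFELLAR's theory of conjugate saddle functions [11, §§33–37]. In the present paper the convex and concave directions may turn from point to point, so that no such splitting exists. For quadratic forms, the result of section 3.2 is the known fact that inversion reverses the order of two self-adjoint operators precisely when their inertia agree [3].

Minimax values of the kind used here go back to RABINOWITZ [10]. Their use to select a branch of a many-valued function comes from symplectic topology, notably CHAPERON [5] and VITERBO [17]. The idea of expressing convexity, and partial convexity, by the vanishing of homology is found in AUMANN [2] and GROMOV [7]. Lemma 1.1 is an elementary form of the inversion formula for the Fourier transform of sheaves [9, 15].

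## 1.2. Preliminaries

A functional on $V$ is *lower semi-continuous* if its sublevel sets are closed in $\sigma(V,V^*)$. The letter $\ell$ denotes a continuous affine function. As in [16], we put $a-b=+\infty$ if $a=+\infty$ or $b=-\infty$. Thus, for real $\alpha$, the inequalities $a-b\ge\alpha$ and $a\ge b+\alpha$ are equivalent.

All homology has coefficients in $\mathbb K=\mathbb Z/2$. A *simplex in $V$* is a singular simplex in some finite-dimensional subspace. These simplices span a complex $C(V)$, which has the homology of a point. The support of a chain $c$ is written $|c|$.

For $\Phi:V\to\overline{\mathbb R}$, let $C(\Phi,\ell)$ be spanned by the simplices $\sigma$ with $\sup_{|\sigma|}(\Phi-\ell)<0$, and put

$$H_j(\Phi,\ell)=H_j\big(C(V)/C(\Phi,\ell)\big).$$

For continuous $\Phi$ on $\mathbb R^n$ this is $H_j(\mathbb R^n,\{\Phi<\ell\})$.

We use the following facts of Morse theory [4, Chapter I]. Let $h$ be a $C^2$ function on a Hilbert space which satisfies the Palais–Smale condition and has only non-degenerate critical points.

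**(M1)** If $a<b\le\infty$ are regular values, then $H_j(\{h\le b\},\{h\le a\})=0$ unless $h$ has a critical point of index $j$.

**(M2)** Suppose that $h$ has exactly one critical point, of finite index $k\ge1$ and with value $m$. Then $\{h\le m\}$ is contractible, and $\{h<b\}$ is acyclic for $b>m$. For $a\le m$ we have $\widetilde H_{k-1}(\{h<a\})=\mathbb K$, and the inclusions between these sets induce isomorphisms in homology.

We also need some standard sheaf theory [9, Chapters I–III]. Let $\Omega$ be a non-empty open convex subset of $\mathbb R^n$. For $A$ open or closed in $\Omega$, let $\mathbb K_A$ be the constant sheaf on $A$, extended by zero. Complexes of sheaves are graded homologically, $\mathcal H_j$ denotes their homology sheaves, and $\mathcal A[k]$ is the sheaf $\mathcal A$ placed in degree $k$. Morphisms are taken in the derived category.

**(S1)** Cohomology with compact supports commutes with direct sums of sheaves and vanishes above degree $n$. It extends to complexes, and $H^0_c(\Omega;\mathbb K_A[k])=H^k_c(A)$. For a non-empty open convex set $U$, the group $H^i_c(U)$ is $\mathbb K$ if $i=n$ and zero otherwise. Inclusions of such sets induce isomorphisms.

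**(S2)** If $\mathcal H_j(\mathcal R)=0$ for $j>k$, then every morphism $\mathcal A[k]\to\mathcal R$ factors through the induced morphism $\mathcal A[k]\to\mathcal H_k(\mathcal R)[k]$. If $\mathcal H_j(\mathcal R)=0$ for $j<k$, there is a morphism $\mathcal R\to\mathcal H_k(\mathcal R)[k]$ which induces the identity on $\mathcal H_k$.

**(S3)** If $B'$ is a closed Euclidean ball, pulling back along $\Omega\times B'\to\Omega$ does not change cohomology with compact supports.

Suppose that each simplex $\sigma$ of a space $M$ is assigned an open set $U_\sigma\subset\Omega$, with $U_\sigma\subset U_\tau$ whenever $\tau$ is a face of $\sigma$. The usual boundary operator makes

$$\mathcal R=\bigoplus_\sigma\mathbb K_{\Omega\setminus U_\sigma}\tag{1.3}$$

a complex of sheaves. Its stalk at $p$ is the chain complex of $M$ modulo the simplices with $p\in U_\sigma$.

**Lemma 1.1.** *Let $M$ be open in a Euclidean space. Let $Z\subset\Omega\times M$ be open, with sections $Z_p\subset M$, and suppose that $\{p:v\in Z_p\}$ is convex for every $v\in M$. Let $\mathcal R(M,Z)$ be the complex (1.3) with $U_\sigma=\{p:|\sigma|\subset Z_p\}$. Then, naturally with respect to inclusions,*

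$$H^i_c(\Omega;\mathcal R(M,Z))\cong H_{n-i}\Big(M,\bigcup_pZ_p\Big).$$

*Proof.* Each $U_\sigma$ is open and convex. By (S1) and the exact sequence of the pair $(\Omega,U_\sigma)$, the summand $\mathbb K_{\Omega\setminus U_\sigma}$ has no compactly supported cohomology if $U_\sigma\ne\emptyset$. If $U_\sigma=\emptyset$, it has one copy of $\mathbb K$, in degree $n$.

The hypercohomology spectral sequence therefore has a single non-zero row. That row is the chain complex of $M$ modulo the simplices contained in some $Z_p$. By the theorem on small simplices it computes $H_*(M,\bigcup Z_p)$. ∎

## 2.1. Duality Theory in Index $k$

Fix a subspace $X\subset V$ of finite dimension $k$, with a Euclidean norm, and let $D_R$ be its closed ball of radius $R>0$. Let $d$ be a chain representing the generator of $H_k(w+D_R,w+\partial D_R)$, where $w\in V$. A *surface* is a set of the form

$$\Sigma=|d+\partial e|\ \cup\ \{w+x:x\in X,\ |x|\ge R\},$$

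where $e$ is any $(k+1)$-chain in $V$. In other words, a disc is cut out of $w+X$ and replaced by another chain with the same boundary. The *polar of index $k$* of $\Phi:V\to\overline{\mathbb R}$ is

$$\Phi^\sharp(p)=\sup_\Sigma\ \inf_{u\in\Sigma}\{\langle u,p\rangle-\Phi(u)\},\qquad p\in V^*.$$

When $k=0$ a surface is a finite set of odd cardinality, so that $\Phi^\sharp=\Phi^*$.

Put $J=G-F$ and $\hat J=F^\sharp-G^\sharp$. One inequality needs no hypotheses.

**Theorem 2.1.** *For arbitrary $F$ and $G$ we have $\inf J\le\inf\hat J$.*

*Proof.* If $J\ge\alpha\in\mathbb R$, then $G\ge F+\alpha$. Hence $G^\sharp\le F^\sharp-\alpha$, which means that $\hat J\ge\alpha$. ∎

We say that $\Phi$ *falls along* $w+X$ if its restriction to $w+X$ is upper semi-continuous, is nowhere $+\infty$, and satisfies

$$\Phi(w+x)/|x|\to-\infty\qquad\text{as } |x|\to\infty,\ x\in X.\tag{2.1}$$

For large $R$ the disc $w+D_R$ then defines a class $[w+X]\in H_k(\Phi,\ell)$, independent of $R$.

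We say that $\Phi$ *falls uniformly* if it is real-valued, is upper semi-continuous on finite-dimensional subspaces, and satisfies (2.1) uniformly for $w$ in bounded subsets of such subspaces. In this case, translating a large disc along a segment shows that $[w+X]=[X]$ for all $w$.

**Definition.** A functional $F$ has *index at most $k$* if it is lower semi-continuous, falls uniformly, and

$$H_j(F,\ell)=0\qquad\text{for all } j>k \text{ and all }\ell.$$

A functional $G$ has *index at least $k$* if, whenever $G(u)<\infty$, it falls along $u+X$ and, for all $\ell$,

$$H_j(G,\ell)=0\ \text{ for } j<k,\qquad H_k(G,\ell)\text{ is spanned by }[u+X].$$

The class $[u+X]$ is allowed to be zero. We write $\Gamma_k(V)$ for the set of pointwise suprema of functionals of index at most $k$, and $\Gamma^k(V)$ for the set of pointwise infima of functionals of index at least $k$.

**Theorem 2.2.** *If $F\in\Gamma_k(V)$ and $G\in\Gamma^k(V)$, then*

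$$\inf_{u\in V}\{G(u)-F(u)\}=\inf_{p\in V^*}\{F^\sharp(p)-G^\sharp(p)\}.\tag{2.2}$$

When $k=0$, condition (2.1) is empty and every functional has index at least $0$. A continuous affine function $F$ has index at most $0$, because the sets $\{F<\ell\}$ are convex. Thus $\Gamma(V)\subset\Gamma_0(V)$, and Theorem 2.2 contains [16, Theorem 2.2].

We deduce (2.2) from the following separation theorem, which is proved in section 2.2.

**Theorem 2.3.** *Let $F\in\Gamma_k(V)$, $G\in\Gamma^k(V)$ and $u\in V$. If $\beta<F(u)$ and $\gamma>G(u)$ are real numbers, there exists $p\in V^*$ such that*

$$F^\sharp(p)\le\langle u,p\rangle-\beta,\qquad G^\sharp(p)\ge\langle u,p\rangle-\gamma.\tag{2.3}$$

*Proof of Theorem 2.2.* Suppose that $J(u)<\alpha\in\mathbb R$. There are real numbers $\beta<F(u)$ and $\gamma>G(u)$ with $\gamma-\beta<\alpha$, and (2.3) gives $\hat J(p)<\alpha$. Hence $\inf\hat J\le\inf J$. The reverse inequality is Theorem 2.1. ∎

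**Corollary.** *If $F\in\Gamma_k(V)$ and $G\in\Gamma^k(V)$, then $F\le G$ if and only if $G^\sharp\le F^\sharp$. In particular, the map $\Phi\mapsto\Phi^\sharp$ is injective on $\Gamma_k(V)\cap\Gamma^k(V)$.*

## 2.2. Proof of the Separation Theorem

We first express bounds on the polar in terms of homology.

**Lemma 2.4.** *Let $\ell=\langle\cdot,p\rangle-\beta$.*

*(a) If $\Phi$ falls along $w+X$ and $[w+X]=0$ in $H_k(\Phi,\ell)$, then $\Phi^\sharp(p)\ge\beta$.*

*(b) If $\Phi$ falls uniformly and $[X]\ne0$ in $H_k(\Phi,\ell)$, then $\Phi^\sharp(p)\le\beta$.*

*Proof.* In case (a), a large disc $d$ satisfies $d+\partial e\in C(\Phi,\ell)$ for some $e$. We then have $\Phi\le\ell$ on the corresponding surface.

In case (b), suppose that $\sup_\Sigma(\Phi-\ell)<0$ for a surface $\Sigma$ with data $w,d,e$. The chain $d$ represents $[w+X]$, since it differs from larger discs by annuli in $\Sigma$. But $d+\partial e\in C(\Phi,\ell)$, so $[X]=[w+X]=0$. This is a contradiction. ∎

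*Proof of Theorem 2.3.* The polar reverses order. We may therefore replace $F$ by a minorant of index at most $k$, and $G$ by a majorant of index at least $k$, keeping the strict inequalities at $u$. Put

$$f=F(u+\cdot)-\beta,\qquad g=G(u+\cdot)-\gamma,$$

so that $g(0)<0<f(0)$. The family of surfaces is invariant under translation, so we must find $p$ with $f^\sharp(p)\le0\le g^\sharp(p)$.

*Step 1. Reduction to finitely many dual variables.* By lower semi-continuity there is a finite-dimensional subspace $P\subset V^*$ such that $f>0$ on its annihilator $N\subset V$. Enlarge $P$ so that $N\cap X=\{0\}$, and write

$$V=W\oplus N,\qquad W=X\oplus Y.$$

Give $Y$ a Euclidean norm and let $n=\dim W$. We identify $P$ with $X^*\times Y^*$ and write $p=(\xi,\eta)$.

On $X$ the function $g$ is bounded above, and it is negative near $0$. Hence there is $r>0$ with

$$g(x)<r|x|\qquad(x\in X).\tag{2.4}$$

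Since $f$ falls uniformly, there is $A>0$ with

$$f(x+y)\le A-(r+1)|x|\qquad(x\in X,\ y\in Y,\ |y|\le1).\tag{2.5}$$

Put

$$B=\{\xi:|\xi|<r\},\qquad\Omega=B\times Y^*,\qquad Q=B\times\{\eta:|\eta|\le A\}.$$

Let $\mathcal R_f$ be the complex (1.3) formed from the simplices in $V$, with

$$U_\sigma=\Big\{p\in\Omega:\sup_{|\sigma|}(f-p)<0\Big\}.$$

Define $\mathcal R_g$ in the same way. The homology stalks of these complexes are $H_j(f,p)$ and $H_j(g,p)$.

Choose $R>A$ so large that $f(x),g(x)\le-r|x|-1$ for $x\in X$ with $|x|\ge R$. The disc $D_R$ is then a global cycle of both complexes. It defines sections of $\mathcal H_k(\mathcal R_f)$ and $\mathcal H_k(\mathcal R_g)$, whose supports are the relatively closed sets

$$K_f=\{p\in\Omega:[X]\ne0\text{ in }H_k(f,p)\},\qquad K_g=\{p\in\Omega:[X]\ne0\text{ in }H_k(g,p)\}.$$

By Lemma 2.4 it is enough to show that $K_f\not\subset K_g$.

*Step 2. We have $K_f\subset Q$, and the restriction $H^k_c(Q)\to H^k_c(K_f)$ is not zero.* Let

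$$M=\{x+y\in W:|y|<1\},\qquad Z_p=\{x+y\in M:A-|x|<\eta(y)\}.$$

By (2.5) we have $f<p$ on $Z_p$. On $N$ we have $p=0<f$, so the projection $V\to W$ along $N$ maps $\{f<p\}$ into $W\setminus\{0\}$. Inclusion and projection thus give morphisms

$$\mathcal R(M,Z)\longrightarrow\mathcal R_f\longrightarrow\mathcal R\big(W,\Omega\times(W\setminus\{0\})\big).\tag{2.6}$$

The union of the sets $Z_p$ is $M\setminus D_A$. By Lemma 1.1, the composite (2.6) induces on $H^0_c$ the natural map

$$H_n(M,M\setminus D_A)\to H_n(W,W\setminus\{0\}).$$

This is an isomorphism $\mathbb K\to\mathbb K$, because $D_A$ is compact, convex and contains $0$. Hence the first arrow of (2.6) is non-zero on $H^0_c$.

We now identify $\mathcal R(M,Z)$. The projection of the open set $Z_p$ to $X$ has convex fibres, and it has a continuous section over its image by a partition of unity. It is therefore a homotopy equivalence onto its image, which is $\{x:|x|>A-|\eta|\}$.

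Consequently $H_*(M,Z_p)$ vanishes if $|\eta|>A$. If $|\eta|\le A$, it is one copy of $\mathbb K$ in degree $k$, generated by $D_R$. Thus

$$\mathcal R(M,Z)\cong\mathbb K_Q[k].$$

The first arrow of (2.6) takes the generator to $[X]$. It follows that $K_f\subset Q$, and that the induced map $\mathbb K_Q\to\mathcal H_k(\mathcal R_f)$ factors through the restriction $\mathbb K_Q\to\mathbb K_{K_f}$.

Since $f$ has index at most $k$, the complex $\mathcal R_f$ has no homology above degree $k$. By (S2), the first arrow of (2.6) itself factors as

$$\mathbb K_Q[k]\longrightarrow\mathbb K_{K_f}[k]\longrightarrow\mathcal R_f.$$

Applying $H^0_c$ proves the claim.

*Step 3. The restriction $H^k_c(Q)\to H^k_c(K_g\cap Q)$ is zero.* Since $g$ has index at least $k$, the complex $\mathcal R_g$ has no homology below degree $k$. Moreover $\mathcal H_k(\mathcal R_g)$ is generated by the section $[X]$, and is therefore $\mathbb K_{K_g}$. By (S2) there is a morphism $\mathcal R_g\to\mathbb K_{K_g}[k]$ which is the identity on $\mathcal H_k$.

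For $\xi\in B$ put $Z'_\xi=\{x\in X:g(x)<\xi(x)\}$. These sets satisfy the hypotheses of Lemma 1.1 over $B$, and they cover $X$ by (2.4). Hence $H^*_c(B;\mathcal R(X,Z'))=0$. By (S3), the pull-back $\mathcal R'$ of this complex to $Q$ also has no compactly supported cohomology.

The disc $D_R$ and the inclusion $X\subset V$ give morphisms over $Q$,

$$\mathbb K_Q[k]\longrightarrow\mathcal R'\longrightarrow\mathcal R_g|_Q\longrightarrow\mathbb K_{K_g\cap Q}[k].$$

Their composite is the restriction morphism, since a morphism between sheaves in the same degree is determined by its effect on homology. On $H^0_c$ it factors through $H^0_c(Q;\mathcal R')=0$, which proves the claim.

*Step 4.* If $K_f\subset K_g$, the restriction in Step 2 factors through the restriction in Step 3. This is impossible, since the former is non-zero and the latter is zero. ∎

## 2.3. On Minimising Sequences

Theorem 2.3 converts a minimising sequence for $J$ into one for $\hat J$. In the other direction, primal minimisers can be found on the surfaces which compute $G^\sharp$.

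**Theorem 2.5.** *Let $F$ have index at most $k$ and let $G\in\Gamma^k(V)$. Suppose that $p$ minimises $\hat J$ and that $\hat J(p)$ is finite. Let $\varepsilon\ge0$, and let $\Sigma$ be a surface with $\inf_\Sigma(p-G)\ge G^\sharp(p)-\varepsilon$. Then $F-p$ attains its maximum on $\Sigma$, and every maximiser $v$ satisfies $J(v)\le\inf J+\varepsilon$.*

*Proof.* The maximum is attained because $F$ falls uniformly. At a maximiser $v$ we have

$$\langle v,p\rangle-F(v)\le F^\sharp(p),\qquad\langle v,p\rangle-G(v)\ge G^\sharp(p)-\varepsilon.$$

Subtract these inequalities and use (2.2). ∎

## 3.1. A Special Case: Bounds on the Hessian

In this section $F$ and $G$ are real-valued and $C^2$ on every finite-dimensional subspace of $V$. Their Hessians may be degenerate, and their Morse indices may vary from point to point.

**Theorem 3.1.** *Suppose that $F$ and $G$ fall uniformly, that $F$ is lower semi-continuous, and that the following conditions hold.*

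*(i) At no point is $F''$ negative definite on a subspace of dimension $k+1$.*

*(ii) There is a finite-dimensional subspace $E_0$ such that, for every $u\in V$, the form $G''(u)$ is non-positive on some $k$-dimensional subspace of $E_0$, which may depend on $u$.*

*(iii) There is an algebraic complement $Y$ of $X$ such that, in each finite-dimensional subspace containing $X$,*

$$\frac{G'(x+y)(y-x)}{|x+y|}\to\infty\qquad\text{as }|x+y|\to\infty\quad(x\in X,\ y\in Y).$$

*Then $F$ has index at most $k$, $G$ has index at least $k$, and (2.2) holds.*

If $V=\mathbb R^n$ we may take $E_0=V$. With eigenvalues in increasing order, (i) and (ii) then read

$$\lambda_{k+1}(F'')\ge0,\qquad\lambda_k(G'')\le0.$$

The conditions at infinity hold, for example, if the gradients of $F$ and $G$ differ from that of $|y|^2-|x|^2$ by $o(|u|)$.

*Proof.* Every chain lies in a finite-dimensional subspace $E\supset X+E_0$, and we work in such a subspace. Give $E$ a Euclidean norm for which $X\perp(Y\cap E)$.

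First let $\varphi=F-\ell$. Let $c$ be a $j$-chain, $j>k$, with $\varphi\le-3\delta<0$ on $|\partial c|$. Choose a smooth convex function $\psi\ge0$ which vanishes on $|\partial c|$ and satisfies $\varphi+\psi\ge|v|^2$ for large $|v|$.

By Sard's theorem there are arbitrarily small linear forms $a$ such that $h=\varphi+\psi-a$ has only non-degenerate critical points. The function $h$ is coercive, and its critical points have index at most $k$ by (i). If $a$ is small enough, a regular value $b\in(-2\delta,-\delta)$ satisfies

$$|\partial c|\subset\{h\le b\}\subset\{\varphi<0\}.\tag{3.1}$$

By (M1), $H_j(E,\{h\le b\})=0$. Hence $c$ represents zero in $H_j(F,\ell)$.

Next let $\varphi=G-\ell$. Let $c$ be a $j$-chain, $j\le k$, with $\varphi\le-3\delta<0$ on $|\partial c|$. By (iii) there is $\rho>0$ such that $\varphi'(v)(y-x)\ge2|v|$ whenever $v=x+y$ and $|v|\ge\rho$. Put

$$h=\varphi-\chi\cdot(\varepsilon|v|^2+a),$$

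where $\chi$ is a smooth, compactly supported function equal to $1$ for $|v|\le\rho+1$. Choose $\varepsilon>0$ and the linear form $a$ so small that $|h-\varphi|<\delta$ and

$$h'(v)(y-x)\ge|v|\qquad(|v|\ge\rho).\tag{3.2}$$

Then $h$ satisfies the Palais–Smale condition, and its critical points lie in $\{|v|<\rho\}$. By Sard's theorem we may take them to be non-degenerate, and by (ii) their indices are at least $k$.

Take a regular value $b\in(-2\delta,-\delta)$, so that (3.1) holds again. Choose $b'<b$ below the minimum of $h$ on $\{|v|\le\rho\}$, and put $L=\{h\le b'\}$. By (M1), $H_i(\{h\le b\},L)=0$ for $i<k$. The exact sequence of the triple shows that the class of $c$ comes from $H_j(E,L)$.

Consider the flow $x+y\mapsto e^tx+e^{-t}y$. By (3.2) it maps $L$ into itself for $t\ge0$. Points of $Y$ flow towards the origin, so $L\cap Y=\emptyset$. Again by (3.2), every compact subset of $E\setminus Y$ is carried into $L$ in finite time. Therefore

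$$H_*(E,L)\cong H_*(E,E\setminus Y).$$

This group is concentrated in degree $k$ and is generated by a large disc in $X$. Thus $c$ represents zero if $j<k$, and a multiple of $[X]$ if $j=k$. Finally, $[X]=[u+X]$ for every $u$, because $G$ falls uniformly. ∎

## 3.2. The Classical Legendre Transform

Let $H$ be a real Hilbert space, identified with its dual. For finite $k$, let $\mathscr L_k$ be the class of $F\in C^2(H)$ such that every $F''(u)$ has Morse index $k$ and, for some $\kappa>0$,

$$\kappa|v|\le|F''(u)v|\le\kappa^{-1}|v|\qquad(u,v\in H).$$

Hadamard's theorem [8] states that a $C^1$ map of $H$ with uniformly invertible derivative is a diffeomorphism. Thus $\nabla F$ is a diffeomorphism, and its inverse has Lipschitz constant at most $\kappa^{-1}$. The Legendre transform is

$$F^L(p)=\langle u,p\rangle-F(u),\qquad\text{where }\nabla F(u)=p.$$

Since $\nabla F^L=(\nabla F)^{-1}$, we have $F^L\in\mathscr L_k$ and $F^{LL}=F$.

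**Theorem 3.2.** *Let $F\in\mathscr L_i$ and $G\in\mathscr L_j$. If $i=j$, then*

$$\inf_H(G-F)=\inf_H(F^L-G^L).\tag{3.3}$$

*If $i<j$ the left side is $-\infty$, and if $i>j$ the right side is $-\infty$. Hence (3.3) holds if and only if the indices agree or both sides are $-\infty$.*

The proof rests on three lemmas, in which $k\ge1$ and chains are ordinary singular chains in $H$. For $F\in\mathscr L_k$, the function $F_p=F-\langle\cdot,p\rangle$ satisfies the Palais–Smale condition. It has a single critical point $u_p$, with value $m_p^F=-F^L(p)$, so (M2) applies. Put $Z_p^F=\{F_p<m^F_p\}$. A reduced $(k-1)$-cycle in $Z^F_p$ is called *essential for $F_p$* if it does not bound there.

**Lemma 3.3.** *If $F''(u_p)$ is negative definite on a $k$-dimensional subspace $N$, then small spheres about $u_p$ in $u_p+N$ are essential for $F_p$.*

*Proof.* Let $N'$ be the orthogonal complement of $N$ with respect to the form $F''(u_p)$. This form is invertible and has index $k$, so it is coercive on $N'$. Near $u_p$, the set $S=\{F_p\le m_p^F\}$ therefore meets $u_p+N'$ only at $u_p$.

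Excision and projection along $N'$ show that a small disc in $u_p+N$ is non-zero in $H_k(S,S\setminus\{u_p\})$. Since $S$ is contractible, the boundary of this disc does not bound in $S\setminus\{u_p\}$. The latter set contains $Z_p^F$. ∎

**Lemma 3.4.** *Let $z$ be a reduced $(k-1)$-cycle in $Z^F_p$. For all $q$ near $p$, the cycle $z$ lies in $Z^F_q$, and it is essential for $F_q$ if and only if it is essential for $F_p$.*

*Proof.* A compact subset of $Z_p^F$ lies in $Z_q^F$ for $q$ near $p$. So it remains only to show that, for $q$ near $p$, if $z$ bounds in $Z^F_q$ then it bounds in $Z_p^F$.

Choose $a$ with $\max_{|z|}F_p<a<m^F_p$. Choose a ball $B$ of radius $s$ about $u_p$ with $\inf_BF_p>a$. For $q$ near $p$ we have $|q-p|<\kappa s$ and $a<m_q^F$, and the set $U=\{F_q<a\}$ contains $|z|$ and misses $B$. If $z$ bounds in $Z_q^F$, then by (M2) it bounds a chain $c$ in $U$.

Outside $B$ we have $|\nabla F_p|\ge\kappa s>|q-p|$. There the flow of $-\nabla F_p$ decreases $F_q$, and it decreases $F_p$ at a rate at least $(\kappa s)^2$. It therefore preserves $U$ and carries $c$ into $Z^F_p$ in finite time. Meanwhile $z$ moves within $Z_p^F$. Hence $z$ bounds in $Z^F_p$. ∎

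**Lemma 3.5.** *Let $F,G\in\mathscr L_k$. If $F\le G$, with equality at some point $u_0$, then $G^L\le F^L$.*

*Proof.* Given $p$, take $a<\min(m^F_p,m^G_p)$ and a cycle $z$ generating $\widetilde H_{k-1}(\{G_p<a\})$. Since $F\le G$, this cycle lies in $Z_p^F$. Call $p$ *good* if $z$ is essential for $F_p$.

By (M2), this property does not depend on the choice of $a$ and $z$. By Lemma 3.4 applied to $G$, the same $a$ and $z$ may be used for all $q$ near $p$. By the same lemma applied to $F$, such a point $q$ is good exactly when $p$ is good.

Let $p_0=\nabla F(u_0)=\nabla G(u_0)$. Then $m_{p_0}^F=m^G_{p_0}$ and $F''(u_0)\le G''(u_0)$. Both Hessians are thus negative definite on the negative spectral subspace of $G''(u_0)$. By Lemma 3.3, a small sphere about $u_0$ in the direction of that subspace is essential for both functions. So $p_0$ is good, and by connectedness every $p$ is good.

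If $m_p^G<m_p^F$ for some $p$, then $z$ bounds in the acyclic set $\{G_p<m_p^F\}$. This set is contained in $Z_p^F$, which contradicts the goodness of $p$. Hence $m^F_p\le m_p^G$ for all $p$. ∎

*Proof of Theorem 3.2.* Suppose that $\alpha=\inf(G-F)$ is finite. We use STEGALL's principle [14]: a lower semi-continuous function, bounded below on a closed ball of $H$, attains its minimum after a suitable arbitrarily small linear perturbation. Apply it to $G-F+\frac\varepsilon2|\cdot|^2$ on a large ball. We obtain $a\in H$ with $|a|\le\varepsilon$ such that, for

$$G_\varepsilon=G+\tfrac\varepsilon2|\cdot|^2-\langle\cdot,a\rangle,$$

the function $G_\varepsilon-F$ attains its minimum $\alpha_\varepsilon$ on $H$. Moreover $\alpha_\varepsilon\ge\alpha-\varepsilon/2$.

For small $\varepsilon$ we have $G_\varepsilon\in\mathscr L_j$. At the minimum point $F''\le G_\varepsilon''$, and so $j\le i$.

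Suppose now that $i=j$. Lemma 3.5, applied to $F$ and $G_\varepsilon-\alpha_\varepsilon$, gives

$$F^L-G_\varepsilon^L\ge\alpha-\varepsilon/2.$$

(If $i=j=0$, the Legendre transforms are Fenchel polars and this is immediate.) If $\nabla G(v)=p=\nabla G_\varepsilon(v_\varepsilon)$, then $(\kappa-\varepsilon)|v_\varepsilon-v|\le|\varepsilon v-a|$. Hence $G_\varepsilon^L(p)\to G^L(p)$ as $\varepsilon\to0$, and $\inf(F^L-G^L)\ge\alpha$.

We have shown that the left side of (3.3) is $-\infty$ when $i<j$, and that it does not exceed the right side when $i=j$. The remaining assertions follow on replacing the pair $(F,G)$ by $(G^L,F^L)$. ∎

The two polars used in this paper agree where both apply.

**Theorem 3.6.** *If $F\in\mathscr L_k$ falls uniformly along a $k$-dimensional subspace $X$, then $F^\sharp=F^L$.*

*Proof.* We may assume that $k\ge1$. Let $x_0$ maximise $F(x)+(1+|x|^2)^{1/2}$ on $X$, and put $p_0=\nabla F(x_0)$. The added term has positive definite Hessian. Hence $F''(x_0)$ is negative definite on $X$, and $X\setminus\{x_0\}\subset Z^F_{p_0}$. By Lemma 3.3, large spheres in $X$ are essential for $F_{p_0}$. By Lemma 3.4 and connectedness, the same holds for every $F_p$.

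Let $\ell=\langle\cdot,p\rangle-\beta$. If $\beta>F^L(p)$, then $\{F<\ell\}\subset Z_p^F$, so $[X]\ne0$ in $H_k(F,\ell)$.

If $\beta<F^L(p)$, the open set $\{F<\ell\}$ is acyclic, and a large sphere in $X$ bounds a chain there. Orthogonal projection onto a sufficiently large finite-dimensional subspace containing $X$ keeps this chain in $\{F<\ell\}$. Thus $[X]=0$. Lemma 2.4 now gives the result. ∎

## 4.1. The Twisted Saddle

In polar coordinates on $\mathbb R^2$, let

$$G=y^2-x^2=-r^2\cos2\theta,\qquad F=-r^2\cos\big(2\theta-\phi(\log r)\big).$$

Here $\phi$ is smooth, equals $2\pi$ near $-\infty$, equals $\pi$ on some interval, and vanishes near $+\infty$.

At each point, $F''$ differs by $O(|\phi'|+|\phi'|^2+|\phi''|)$ from the Hessian of $G$ rotated through the angle $\phi/2$. If $\phi$ varies slowly enough, then $F,G\in\mathscr L_1$. Theorems 3.1, 3.2 and 3.6 all apply, with $X$ the $x$-axis, and the common value in (3.3) is finite because $G-F$ has compact support.

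Both Fenchel polars are identically $+\infty$. In every direction $F$ is strictly convex at some points and strictly concave at others, so it is not convex–concave for any splitting of the plane. Nor can (3.3) be obtained by differentiating the Legendre transform along the segment from $F$ to $G$, since $F+G$ vanishes on an annulus.

Two modifications show that neither of Theorems 3.1 and 3.2 contains the other.

First, add to $F$ a term $a(x)\chi(y)$ supported near the origin, with $a$ and $\chi$ smooth and even, $a''(0)\chi(0)>2$, and $\sup|a|$ so small that $F_{yy}$ remains positive there. The Hessian now has index $0$ at the origin and is degenerate at some other points. Theorem 3.1 still applies, but Theorem 3.2 does not.

Second, let $\phi(t)=\varepsilon t$ for large $t$, with $\varepsilon>0$ small. Then $F$ belongs to $\mathscr L_1$ but falls along no line.

## 4.2. A Duality Gap

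The hypotheses on $G$ in Theorem 3.1 cannot simply be omitted. Let $h(x)=x^2-x^4$, and let $\bar h$ be its concave envelope. On $\mathbb R^2$, with $X$ the $x$-axis, put

$$F(x,y)=\bar h(x),\qquad G(x,y)=h(x).$$

Both functionals fall uniformly. The components of the sets $\{F<\ell\}$ are contractible, so $F$ has index at most $1$. The functional $G$ satisfies (ii), because $G_{yy}=0$, but it does not satisfy (iii).

At $p=(\xi,\eta)$ with $\eta\ne0$, the surfaces $w+X$ show that both polars are $+\infty$. When $\eta=0$, both polars equal $\inf_x\{\xi x-h(x)\}$, because every surface projects onto $X$. Therefore

$$\inf J=-\tfrac14<0=\inf\hat J.$$

The same functions on $V=X=\mathbb R$ give the same gap. In that case $G$ satisfies (iii) but not (ii).
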